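\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\define}{\stackrel{\triangle}{=}}
\newcommand{\E}{{\rm E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ADD}{\text{ADD}}
\newcommand{\FDR}{\text{FDR}}

\begin{document}
\title{An Elementary Analysis of Bayesian Multiple Change-Point Detection with Reduced Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center that supervises many sensors can often listen to only some of them at a time. For this setting, Nitzan, Halme, and Koivunen introduced two Bayesian multiple change-point detection procedures. They showed that both control the false discovery rate (FDR), and they bounded the average detection delay (ADD) asymptotically. Their proofs rely on earlier results in sequential multiple testing and on the asymptotic theory of single change-point detection. In this paper, we give a short, self-contained proof that needs neither. The FDR bound and the ADD upper bounds come from the fact that the mean of a posterior probability is the prior probability. The ADD lower bounds come from one application of convexity. The resulting inequalities are nonasymptotic. They imply the original bounds with explicit error terms that are uniform in the number of sensors and in the monitored proportion.
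\end{abstract}

\section{Introduction}\label{sec:intro}
Sensor networks are often deployed to report, with little delay, that the statistical behavior of a monitored quantity has changed. For one data stream and a random change point, the classical rule raises an alarm when the posterior probability of a change is high enough \cite{SHIRYAEV}. In a large network, every stream has its own change point, and the fusion center (FC) may lack the bandwidth to receive all the streams. A recent review of such problems is \cite{SURVEY}.

When many alarms are raised, false alarms are naturally measured by the false discovery rate (FDR) \cite{BH}. Procedures that control the FDR over parallel streams were given in \cite{CZP_NB,CZP_B}, and a decision-theoretic framework for compound criteria was developed in \cite{LU}. Nitzan, Halme, and Koivunen \cite{NHK} treated an FC that receives only a proportion of the active streams. They introduced the sequential maximum a-posteriori probability (S-MAP) procedure and an improved version (IS-MAP). Their main result, \cite[Theorems 1--3]{NHK}, is that both procedures keep the FDR below a prescribed level $\alpha$ and, as $\alpha\to0$, obey bounds on the average detection delay (ADD) that stay finite as the network grows.

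Much of the work behind this result is done outside \cite{NHK}. For the FDR of S-MAP, the reader is referred to the proofs in \cite{CZP_NB,CZP_B}, while IS-MAP receives a separate argument. The ADD bounds are obtained by matching streams with thresholds and quoting single-stream estimates from \cite{GENG}, which builds on the change-of-measure and limit arguments of Tartakovsky and Veeravalli \cite{TV}.

In this paper, we prove the whole result directly from Bayes' rule. Our contributions are the following:
\begin{enumerate}
\item We reduce both procedures to two inequalities. The key one bounds the number of undeclared streams by a multiple of the sum of the no-change posterior probabilities. The mean of that sum depends only on the prior, so neither the monitoring policy nor the random matching of streams with thresholds has to be analyzed.
\item We prove FDR control for both procedures by one short calculation.
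\item We prove nonasymptotic ADD bounds that imply all four bounds of \cite[Theorem 3]{NHK}, without a change of measure, a law of large numbers, or renewal theory. The error terms are uniform in the number of streams, which is held fixed in \cite{NHK}.
\item As a by-product, we shorten the proof of the supplementary single-stream bound \cite[Proposition 4]{NHK} and remove two of its three assumptions.
\end{enumerate}

Several ingredients are known. Writing a false alarm probability as an expected posterior probability is classical, see \cite{TV} and \cite[Eq.~(22)]{SURVEY}, and is also used in \cite[Appendix A]{NHK}. Bounding an expected stopping time through the drift of a function of the posterior is an old method, used for example by Burnashev \cite{BURNASHEV}. The increments of the logarithm of the no-change posterior were studied, for another purpose, in \cite{FORD}. Closest to our lower bound, Lo and Bloch \cite{LO} proved a nonasymptotic information bound for one adaptively probed discrete channel, which separates the contribution of the geometric prior from that of the observations. Our lower bound is of the same kind, and we claim no priority for it. What we add is the counting inequality of the first item and the resulting short route to the theorems of \cite{NHK}.

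Section \ref{sec:model} presents the model and Section \ref{sec:procedures} the procedures. Sections \ref{sec:FDR} and \ref{sec:ADD} treat the FDR and the ADD, and Section \ref{sec:conclusion} concludes. Since the procedures are unchanged, we refer to \cite{NHK} for simulations.

\section{Bayesian problem formulation}\label{sec:model}
We use the model of \cite{NHK}. For $k\in[K]\define\{1,\ldots,K\}$, the stream $\{X_n^{(k)}\}_{n\ge1}$ has a change point $t^{(k)}\in\{1,2,\ldots\}$. Given $t^{(k)}$, its observations are independent, with density $f_0$ for $n<t^{(k)}$ and $f_1$ for $n\ge t^{(k)}$. The $K$ pairs of stream and change point are independent. Every $t^{(k)}$ is distributed as a variable $t$ with known hazard $\rho_n\define P(t=n\,|\,t\ge n)$. We write $L\define f_1/f_0$ for the likelihood ratio and $D\define\int f_1\log L\in[0,\infty]$ for the Kullback-Leibler divergence.

At time slot $n$, the FC receives $X_n^{(k)}$ for $k$ in a set $s_n$ that is determined by the earlier data. Let $\F_n$ be the $\sigma$-algebra of the data received up to slot $n$. It is convenient to work with the no-change posterior probability
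\begin{equation}\label{u_define}
u_n^{(k)}\define P(t^{(k)}>n\,|\,\F_n),\qquad u_0^{(k)}=1,
\end{equation}
which is $1-\pi_n^{(k)}$ in the notation of \cite{NHK}. Given $\F_{n-1}$, the event $\{t^{(k)}>n\}$ has probability $w_n^{(k)}\define(1-\rho_n)u_{n-1}^{(k)}$, so $X_n^{(k)}$ has the density
\begin{equation}\label{predictive}
g_n^{(k)}\define w_n^{(k)}f_0+(1-w_n^{(k)})f_1 .
\end{equation}
Bayes' rule gives the usual update
\begin{equation}\label{update}
u_n^{(k)}=\begin{cases}
w_n^{(k)}f_0(X_n^{(k)})/g_n^{(k)}(X_n^{(k)}), & k\in s_n,\\
w_n^{(k)}, & k\notin s_n.
\end{cases}
\end{equation}
To see that adaptive monitoring does not disturb these formulas, let $\G_n^{(k)}$ be generated by $\F_n$ and the complete streams other than the $k$th. These streams are independent of stream $k$ and of $t^{(k)}$, and the only new information at slot $n$ is $X_n^{(k)}$, if $k\in s_n$. Hence \eqref{predictive}--\eqref{update} hold for the filtration $\G_n^{(k)}$. They involve only received data, so they hold for $\F_n$ as well, and
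\begin{equation}\label{enlarged}
P(t^{(k)}>n\,|\,\G_n^{(k)})=u_n^{(k)}.
\end{equation}

The change in stream $k$ is declared at an $\F_n$-stopping time $T^{(k)}\ge1$. The stream is active at slot $n$ if $T^{(k)}\ge n$, and $K_n$ is the number of active streams. With $V\define|\{k:T^{(k)}<t^{(k)}\}|$ and $R\define|\{k:T^{(k)}<\infty\}|$, the performance criteria are
\begin{align}
\FDR&\define\E\bigg[\frac{V}{\max\{R,1\}}\bigg],\\
\ADD&\define\frac1K\sum_{k=1}^K\E[\max\{0,T^{(k)}-t^{(k)}\}].
\end{align}

\section{S-MAP and IS-MAP detection procedures}\label{sec:procedures}
In this section, we recall the procedures of \cite{NHK} and isolate the two properties that we need. Fix a level $\alpha\in(0,1)$ and a proportion $q\in[0,1]$. Ties are broken by any fixed rule. Slot $n$ consists of the following steps:
\begin{enumerate}
\item Observe the $\lceil qK_n\rceil$ active streams with the smallest $u_{n-1}^{(k)}$, and apply \eqref{update}.
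\item In IS-MAP, declare every active stream with $u_n^{(k)}\le\alpha$.
\item In S-MAP, rank the values of the active streams as $u_{n,1}\ge\cdots\ge u_{n,K_n}$ and find the smallest $l$ with
\begin{equation}\label{smap_rule}
u_{n,l}\le\frac{K-l+1}{K}\,\alpha .
\end{equation}
Declare the streams of ranks $l,\ldots,K_n$, or none if there is no such $l$.
\end{enumerate}
Let $\beta$ be the average of the thresholds of the procedure:
\begin{equation}\label{beta}
\beta_{\text{IS-MAP}}\define\alpha,\qquad
\beta_{\text{S-MAP}}\define\frac{K+1}{2K}\,\alpha .
\end{equation}

\begin{lemma}\label{L_basic}
For both procedures, every $k\in[K]$, and every $n\ge0$,
\begin{equation}\label{declared}
u_n^{(k)}\le\alpha\quad\text{on }\{T^{(k)}=n\},
\end{equation}
and
\begin{equation}\label{tail}
\frac1K\sum_{k=1}^KP(T^{(k)}>n)\le\frac{P(t>n)}{\beta}.
\end{equation}
\end{lemma}
\begin{proof}
No threshold exceeds $\alpha$, which gives \eqref{declared}. Next, we claim that the number $K_{n+1}$ of streams with $T^{(k)}>n$ satisfies
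\begin{equation}\label{counting}
\beta K_{n+1}\le\sum_{k=1}^Ku_n^{(k)} .
\end{equation}
This is clear for $n=0$, so let $n\ge1$. In IS-MAP, each of these streams has $u_n^{(k)}>\alpha$. In S-MAP, they have the ranks $1,\ldots,K_{n+1}$ and each violates \eqref{smap_rule}. Their values therefore exceed, term by term, the $K_{n+1}$ largest of the $K$ thresholds, whose average is at least $\beta$. This proves \eqref{counting}. Taking expectations and using $\E[u_n^{(k)}]=P(t>n)$ gives \eqref{tail}.
\end{proof}

\section{FDR control of the S-MAP and the IS-MAP procedures}\label{sec:FDR}
The next theorem consists of Theorems 1 and 2 of \cite{NHK}.
\begin{Theorem}\label{T_FDR}
For any prior, $K$, $q$, and $\alpha\in(0,1)$, both procedures satisfy $\FDR\le\alpha$.
\end{Theorem}
\begin{proof}
Letting $n\to\infty$ in \eqref{tail} shows that every $T^{(k)}$ is finite almost surely (a.s.). Thus $R=K$, and by \eqref{u_define} and \eqref{declared},
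\begin{align*}
\FDR&=\frac1K\sum_{k=1}^K\sum_{n\ge1}P(T^{(k)}=n,\ t^{(k)}>n)\\
&=\frac1K\sum_{k=1}^K\sum_{n\ge1}\E\big[\one_{\{T^{(k)}=n\}}u_n^{(k)}\big]\le\alpha .\qedhere
\end{align*}
\end{proof}

\begin{remark}
The theorem remains true if the model is extended to allow $t=\infty$, so that $R$ may be random. Here we adapt the conditioning idea of \cite[Appendix A]{NHK}. Put $R'\define\max\{R,1\}$. A declared stream is never observed again, so $\one_{\{T^{(k)}=n\}}/R'$ is $\G_n^{(k)}$-measurable. By \eqref{enlarged} and \eqref{declared},
\[
\E\big[\one_{\{T^{(k)}=n<t^{(k)}\}}/R'\big]\le\alpha\,\E\big[\one_{\{T^{(k)}=n\}}/R'\big].
\]
Summing over $n$ and $k$ gives $\FDR\le\alpha\E[R/R']\le\alpha$.
\end{remark}

\section{ADD analysis of the S-MAP and the IS-MAP procedures}\label{sec:ADD}
In this section, as in the delay analysis of \cite{NHK}, the prior is geometric with parameter $\rho\in(0,1)$. Thus, $\rho_n=\rho$, $P(t>n)=(1-\rho)^n$, and $\E[t]=1/\rho$. We set $\lambda\define|\log(1-\rho)|$.

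\begin{Theorem}\label{T_ADD}
For any $K$, $q$, and $\alpha\in(0,1)$, both procedures satisfy
\begin{equation}\label{main_bounds}
\frac{|\log\alpha|}{D+\lambda}-\frac1\rho\ \le\ \ADD\ \le\ \frac{|\log\beta|}{\lambda}+\frac1\rho,
\end{equation}
where $\beta$ is given by \eqref{beta}.
\end{Theorem}
\begin{proof}
See Appendix \ref{App_ADD}.
\end{proof}

The inequality of arithmetic and geometric means gives $(K!)^{1/K}\le(K+1)/2$, and hence
\begin{equation}
|\log\beta_{\text{S-MAP}}|\le\log K-\tfrac1K\log K!+|\log\alpha| .
\end{equation}
Therefore, as $\alpha\to0$, Theorem \ref{T_ADD} yields
\begin{equation}\label{asym_lower}
\ADD\ge\frac{|\log\alpha|}{D+\lambda}(1+o_\alpha(1))
\end{equation}
for each of the two procedures, together with
\begin{align}
\ADD_{\text{S-MAP}}&\le\frac{\log K-\frac1K\log K!+|\log\alpha|}{\lambda}(1+o_\alpha(1)),\\
\ADD_{\text{IS-MAP}}&\le\frac{|\log\alpha|}{\lambda}(1+o_\alpha(1)).
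\end{align}
These are the four assertions of \cite[Theorem 3]{NHK}. The term $o_\alpha(1)$ can be taken as $\lambda/(\rho|\log\alpha|)$ in the upper bounds. In \eqref{asym_lower}, which is trivial if $D=\infty$, it can be taken as $-(D+\lambda)/(\rho|\log\alpha|)$. Neither expression involves $K$ or $q$.

\begin{remark}
Since $\beta\ge\alpha/2$, both procedures are scalable at every fixed level $\alpha$:
\[
\sup_{K,q}\ADD\le\frac{\log(2/\alpha)}{\lambda}+\frac1\rho .
\]
The leading term cannot be lowered for all $q$. For $q=0$, IS-MAP declares every stream at slot $\lceil|\log\alpha|/\lambda\rceil$, so its ADD is at least $|\log\alpha|/\lambda-1/\rho$.
\end{remark}

This completes the main result. The same tail bound also handles the sharper estimate for a single stream that is sampled at a positive rate.

\begin{proposition}\label{P_single}
Let $K=1$ and $D<\infty$. Suppose that the stream is observed at slots $v_1<v_2<\cdots$, which are fixed in advance or chosen from past observations, and that $v_j/j\to\zeta$ a.s. for a constant $\zeta\in[1,\infty)$. For this fixed sampling rule, the stopping time $T=\inf\{n:u_n\le\eta\}$ satisfies, as $\eta\to0$,
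\begin{equation}
\ADD\le\frac{|\log\eta|}{D/\zeta+\lambda}(1+o_\eta(1)).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{App_single}.
\end{proof}
In \cite[Proposition 4]{NHK}, it is also assumed that the sampling intervals are bounded and that their empirical mean asymptotically factors out of the expected delay \cite[Eqs.~(27) and (29)]{NHK}. Neither assumption is needed here.

\section{Conclusion}\label{sec:conclusion}
We gave a self-contained proof of the FDR and ADD guarantees of the S-MAP and the IS-MAP procedures, with explicit constants that are uniform in the size of the network. The proof uses only that a declared stream has a small no-change posterior probability and that the undeclared streams, on average, do not. In particular, Theorems \ref{T_FDR} and \ref{T_ADD} hold for every rule that selects the monitored active streams from past data. They therefore do not explain the advantage of MAP monitoring over random monitoring that was observed in the simulations of \cite{NHK}. Quantifying that advantage requires a finer analysis.

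\appendices

\section{Proof of Theorem \ref{T_ADD}}\label{App_ADD}
Let $\tau\define\frac1K\sum_k\E[T^{(k)}]$. Since $T^{(k)},t^{(k)}\ge1$ and $\E[t^{(k)}]=1/\rho$,
\begin{equation}\label{sandwich}
\tau-1/\rho\le\ADD\le\tau-1,
\end{equation}
so it suffices to bound $\tau$.

\emph{Upper bound.} The sum over $n\ge0$ of the left side of \eqref{tail} is $\tau$. Let $N\define\lceil|\log\beta|/\lambda\rceil$, so that $(1-\rho)^N\le\beta$. Bounding the first $N$ terms by one and the others by \eqref{tail}, we get
\begin{equation}\label{geometric_sum}
\tau\le N+\sum_{n\ge N}\frac{(1-\rho)^n}{\beta}\le N+\frac1\rho .
\end{equation}
As $N-1\le|\log\beta|/\lambda$, the upper bound follows from \eqref{sandwich}.

\emph{Lower bound.} We may assume that $D<\infty$. Fix a stream and omit its index. Then $f_0(X_n)>0$ a.s., so $Z_n\define-\log u_n$ is finite and nonnegative, with $Z_0=0$. By \eqref{update},
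\begin{equation}
Z_n-Z_{n-1}=\lambda+\one_{\{k\in s_n\}}\log\frac{g_n(X_n)}{f_0(X_n)} .
\end{equation}
The function $\varphi(x)\define x\log x$ is convex and $\varphi(1)=0$. Hence, by \eqref{predictive},
\begin{equation}\label{convexity}
\begin{split}
\E\bigg[\log\frac{g_n(X_n)}{f_0(X_n)}\,\bigg|\,\F_{n-1}\bigg]
&=\int f_0\,\varphi\big(w_n+(1-w_n)L\big)\\
&\le(1-w_n)\int f_0\,\varphi(L)\le D .
\end{split}
\end{equation}
The logarithm here is integrable, because $\varphi\ge-1/e$ bounds the mean of its negative part. The events $\{k\in s_n\}$ and $\{T\ge n\}$ belong to $\F_{n-1}$, so for every $m$,
\[
\E[Z_{\min\{T,m\}}]=\sum_{n=1}^m\E\big[\one_{\{T\ge n\}}(Z_n-Z_{n-1})\big]\le(D+\lambda)\E[T].
\]
By \eqref{declared} and $Z_n\ge0$, the left side is at least $|\log\alpha|\,P(T\le m)$. Since $T$ is finite a.s., letting $m\to\infty$ gives $\E[T]\ge|\log\alpha|/(D+\lambda)$. This holds for every stream, so the lower bound follows from \eqref{sandwich}.

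\section{Proof of Proposition \ref{P_single}}\label{App_single}
Let $L_n\define L(X_n)$ if slot $n$ is sampled, and $L_n\define1$ otherwise. By \eqref{update}, the posterior odds $\Lambda_n\define1/u_n-1$ satisfy $\Lambda_n=L_n(\Lambda_{n-1}+\rho)/(1-\rho)$. Iterating from slot $t$ gives the standard comparison with a random walk (cf.~\cite{TV}): for $n\ge t$,
\[
Z_n=-\log u_n\ge\log\Lambda_n\ge\log\rho+\lambda(n-t+1)+\sum_{i=t}^n\log L_i .
\]
A slot is selected before its observation is seen. Thus, given $t$, the observations sampled from slot $t$ onward are independent with density $f_1$. Their number up to slot $n$ is $(1+o(1))n/\zeta$ a.s., so the strong law of large numbers yields
\begin{equation}\label{growth}
\liminf_{n\to\infty}Z_n/n\ge\mu\define D/\zeta+\lambda\quad\text{a.s.}
\end{equation}
Fix $c>1/\mu$, and put $M\define\lceil c|\log\eta|\rceil$ and $N\define\lceil|\log\eta|/\lambda\rceil$. On $\{T>M\}$ we have $Z_M/M<1/c<\mu$, so \eqref{growth} gives $P(T>M)\to0$ as $\eta\to0$. As in \eqref{tail}, Markov's inequality gives
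\[
P(T>n)\le P(u_n>\eta)\le(1-\rho)^n/\eta .
\]
In $\E[T]=\sum_{n\ge0}P(T>n)$, we bound the terms with $n<M$ by one, those with $M\le n<N$ by $P(T>M)$, and the rest as in \eqref{geometric_sum}. This gives
\[
\ADD\le\E[T]\le M+N\,P(T>M)+\frac1\rho=(c+o_\eta(1))|\log\eta| .
\]
Since $c>1/\mu$ is arbitrary, the proposition follows.

\end{document}
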